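# THE SOLUTION SET OF THE BILATERALLY CONSTRAINED PREDUAL OF PLANAR TOTAL VARIATION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predual of total variation regularization is a quadratic problem for a vector field subject to pointwise bounds. Its objective controls only the divergence of the field. We determine where the field itself is unique. For $L^2$ data on a bounded, simply connected planar Lipschitz domain, there is a relatively closed proper subset $\Gamma$ on which all solutions agree almost everywhere, while uniqueness fails near every point outside $\Gamma$. The reconstructed image is locally constant outside $\Gamma$. Thus the predual is never uniquely solvable, but its solution is unique away from the flat zones of the image, even in components that attain no bound. This holds for box constraints and for the unit ball of any norm, and it fails for the box in three dimensions. If the forward operator is injective, then $\Gamma$ is the support of the Lagrange multiplier for all data outside countably many Lipschitz hypersurfaces.

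**Key words.** total bounded variation, predual, box constraints, uniqueness, active set, strict complementarity

**AMS subject classifications.** 49N15, 49Q20, 94A08

## 1. Introduction and notation.

The subject of this paper is the set of all solutions to

$$
\begin{cases}\min\ \ \frac12\|\operatorname{div}\vec p+K^*f\|_B^2\quad\text{over }\vec p\in H_0(\operatorname{div})\\ \text{s.t. }\ \vec p(x)\in W\quad\text{for a.e. }x\in\Omega.\end{cases}\tag{1.1}
$$

Throughout, $\Omega\subset\mathbb R^2$ is a bounded, simply connected Lipschitz domain, $f\in L^2(\Omega)$, $K\in\mathcal L(L^2(\Omega))$, and $\alpha\ge0$. The operator $B=\alpha I+K^*K$ is assumed to be boundedly invertible, and $\|v\|_B^2=(v,B^{-1}v)$. The set $W$ is the closed unit ball of a norm on $\mathbb R^2$. Our main interest is the box $W=[-\beta,\beta]^2$. For this choice Hintermüller and Kunisch [10] identified (1.1) as the Fenchel predual of

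$$
\min\ \tfrac12\|Ku-f\|^2+\tfrac\alpha2\|u\|^2+J(u)\quad\text{over }u\in \mathrm{BV}(\Omega),\tag{1.2}
$$

where $J(u)=\sup\{(u,\operatorname{div}\vec q\,):\vec q\in C_c^\infty(\Omega)^2,\ \vec q(x)\in W\}$. Problem (1.2) has a unique solution $u^*$. The Lagrange multiplier $\vec\lambda^*=-\operatorname{div}^*u^*$ of [10] acts on test fields as the measure $\mathrm Du^*$.

The objective in (1.1) does not see solenoidal fields. For this reason a penalty on the solenoidal part, with a weight $\gamma>0$, is added in [10]. The authors observe that $\gamma=0$ often works in computations, and they conjecture that the bounds provide "some type of uniqueness" [10, Remark 1]. This leads to the question treated here: *at which points of the image is the solution of (1.1) determined?*

We show that it is determined exactly where it is forced to be active. There is a relatively closed set $\Gamma$, with $\operatorname{supp}\vec\lambda^*\subset\Gamma\ne\Omega$, on which all solutions are active and coincide almost everywhere. Off $\Gamma$ some solution is inactive, and the solution set is a product of infinite-dimensional convex sets, one for each component of $\Omega\setminus\Gamma$ (Theorem 3.1). If $K$ is injective, then $\Gamma=\operatorname{supp}\vec\lambda^*$ for all $f$ outside a set that is meager and null for every Gaussian measure of full support (Theorem 4.1).

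The main point is uniqueness on $\Gamma$. For a strictly convex $W$ it follows from activity by averaging two solutions. For the box this argument fixes only the active component. On a set of positive area filled by horizontal and vertical level lines, the other component is tangential, and one can try to add a circulation along these lines. We prove that this is impossible. The obstruction is that closed level lines must turn, and it disappears if $\operatorname{div}\vec p$ is allowed to be a measure.

The closest earlier results concern Euclidean or smooth constraints. For smooth elliptic anisotropies, Chambolle, Goldman, and Novaga [6] express the dual field, at its Lebesgue points on $\operatorname{supp}\mathrm Du^*$, through the normal to the level sets; see also [4]. For the Euclidean ball, Chambolle, Duval, Peyré, and Poon [5] introduce the extended support, on which our definition of $\Gamma$ is modeled. They note that the field is in general not unique, and they construct one that is inactive off the boundary of a smooth calibrable set. Flat zones of the Euclidean model are studied in [11]. For the box, Łasica, Moll, and Mucha [12] construct solutions for data that are piecewise constant on rectangles. We know of no earlier description of the solution set, or of a uniqueness result for the inactive component. There is an analogy with weak KAM theory, in which $\Gamma$ plays the role of the Aubry set. Compare Proposition 2.4(b) with the strict subsolutions of [9], and Proposition 3.2 with the Sard-type results of [8] for smooth, strictly convex Hamiltonians. In finite dimensions, generic strict complementarity is known; see [7].

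Section 2 introduces $\Gamma$, and section 3 describes the solution set. The dependence on the data is studied in section 4. Section 5 contains examples that delimit the results.

We close this section with notation and standard facts. The inner product and norm of $L^2$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $|A|$ is Lebesgue measure. The open disc of radius $r$ about $x$ is $U_r=U_r(x)$, and $\nabla^\perp=(-\partial_2,\partial_1)$. The space $H_0(\operatorname{div})$ consists of those $\vec p\in L^2(\Omega)^2$ with $\operatorname{div}\vec p\in L^2(\Omega)$ and $(\vec p,\nabla v)=-(\operatorname{div}\vec p,v)$ for all $v\in H^1(\Omega)$. A feasible field is *active* at $x$ if $\vec p(x)\in\partial W$. We write $\Sigma(v)$ for the support of $\mathrm Dv$ in $\Omega$, and we set $\Sigma(E)=\Sigma(\chi_E)$ and $P(E;A)=|\mathrm D\chi_E|(A)$.

Let $\varphi$ be the support function of $W$, and fix $0<a\le b$ with $a|\xi|\le\varphi(\xi)\le b|\xi|$. Then $J(v)=\int_\Omega\varphi(\mathrm Dv)$. We use the following facts [1, 2, 14].

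- The functional $J$ is lower semicontinuous on $L^2(\Omega)$. The space $\mathrm{BV}(\Omega)$ embeds continuously into $L^2(\Omega)$ and compactly into $L^1(\Omega)$.
- For Borel sets $A$ one has $\int_A\varphi(\mathrm Dv)=\int_{\mathbb R}\int_A\varphi(\mathrm D\chi_{\{v>s\}})\,ds$.
- If $A$ is $\Omega$ or a disc, then $\min(|E\cap A|,|A\setminus E|)^{1/2}\le CP(E;A)$. The constant is the same for all discs.
- For $v\in\mathrm{BV}(\Omega)$ there are $v_n\in C^\infty(\bar\Omega)$ with $v_n\to v$ in $L^2(\Omega)$ such that $\nabla v_n\to\mathrm Dv$ and $\varphi(\nabla v_n)\to\varphi(\mathrm Dv)$ when tested against bounded continuous functions.
- The gradient of a Lipschitz function vanishes a.e. on the preimage of a null set.

The approximation property and Green's formula give

$$
\int_\Omega\zeta\,\varphi(\mathrm Dv)+(\operatorname{div}(\zeta\vec p\,),v)\ge0\tag{1.3}
$$

for all feasible $\vec p$, all Lipschitz functions $\zeta\ge0$, and all $v\in\mathrm{BV}(\Omega)$.

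## 2. The minimal active set.

We set

$$
g=Bu^*-K^*f,\qquad G(v)=J(v)+(g,v).
$$

Since $J$ is convex and positively homogeneous, optimality of $u^*$ is equivalent to

$$
G\ge0\ \text{ on }\mathrm{BV}(\Omega),\qquad G(u^*)=0.\tag{2.1}
$$

In particular $(g,1)=0$.

**Lemma 2.1.** *Let $\omega:\Omega\to[0,1]$ be measurable, and suppose that $-(g,v)\le\int_\Omega\omega\,\varphi(\nabla v)\,dx$ for all $v\in H^1(\Omega)$. Then there is $\vec p\in H_0(\operatorname{div})$ with $\operatorname{div}\vec p=g$ and $\vec p(x)\in\omega(x)W$ a.e.*

*Proof.* The linear functional $\nabla v\mapsto-(g,v)$ is dominated by the continuous sublinear functional $\vec\xi\mapsto\int_\Omega\omega\,\varphi(\vec\xi\,)\,dx$ on $L^2(\Omega)^2$. Let $\vec p$ represent a dominated Hahn–Banach extension. Domination yields $\vec p\in\omega W$ a.e., and $(\vec p,\nabla v)=-(g,v)$ holds for all $v\in H^1(\Omega)$. ∎

With $\omega=1$ we obtain a feasible field with divergence $g$. Every feasible $\vec q$ satisfies

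$$
\|\operatorname{div}\vec q+K^*f\|_B^2=\|Bu^*\|_B^2+2(\operatorname{div}\vec q-g,u^*)+\|\operatorname{div}\vec q-g\|_B^2,
$$

and the middle term is nonnegative by (1.3) and (2.1). The solution set of (1.1) is therefore

$$
\mathcal P=\{\vec p\in H_0(\operatorname{div}):\ \operatorname{div}\vec p=g,\ \ \vec p\in W\text{ a.e.}\}.
$$

We call $v\in\mathrm{BV}(\Omega)$ *tight* if $G(v)=0$, and a set $E\subset\Omega$ tight if $\chi_E$ is tight. A set is *proper* if $0<|E|<|\Omega|$.

**Lemma 2.2.**

(a) *The tight functions form a convex cone that contains the constants and is closed in $L^2(\Omega)$. The tight sets form a compact family in $L^2(\Omega)$.*

(b) *Superlevel sets of tight functions are tight, and so is the intersection of two tight sets.*

(c) *There is $\delta_0>0$ such that $|E|\ge\delta_0$ and $J(\chi_E)\ge\delta_0$ for every proper tight set $E$.*

(d) *Equality holds in (1.3) if $\vec p\in\mathcal P$, $v$ is tight, and $0\le\zeta\le1$.*

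*Proof.* (a) The functional $G$ is nonnegative, sublinear, and lower semicontinuous. Moreover, $J(\chi_E)\le\|g\|\,|\Omega|^{1/2}$ for tight sets.

(b) The coarea formula and $(g,1)=0$ give

$$
G(v)=\int_{\mathbb R}G(\chi_{\{v>s\}})\,ds.\tag{2.2}
$$

If $v$ is tight, then $\{v>s\}$ is tight for almost every $s$, and by (a) for every $s$. Note also that $E\cap F=\{\chi_E+\chi_F>1\}$.

(c) Let $F$ be the one of $E$ and $\Omega\setminus E$ with smaller measure. Then

$$
\frac aC|F|^{1/2}\le J(\chi_E)=|(g,\chi_F)|\le\|g\|_{L^2(F)}|F|^{1/2}.
$$

Since $g^2$ is integrable, $|F|$ is bounded away from zero, and hence so is $J(\chi_E)$.

(d) The left-hand sides of (1.3) for $\zeta$ and $1-\zeta$ add up to $G(v)=0$. ∎

We now define

$$
\Gamma=\text{closure in }\Omega\text{ of }\bigcup_{E\text{ tight}}\Sigma(E),\qquad\Omega_0=\Omega\setminus\Gamma.
$$

By Lemma 2.2(b) and the coarea formula, $\operatorname{supp}\vec\lambda^*=\Sigma(u^*)\subset\Gamma$. Thus $u^*$ is constant on each component of $\Omega_0$.

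The next lemma is the usual density estimate (cf. [5, 6]), written for sets that need not be tight. We put $\eta=a/(4b)$ and $\delta=\eta^2/4$.

**Lemma 2.3.** *Let $\bar U_{2r}\subset\Omega$ and $\|g\|_{L^2(U_{2r})}\le a/4$. If $E$ has finite perimeter and $\min(|E\cap U_{2r}|,|U_{2r}\setminus E|)\le\delta r^2$, then*

$$
G(\chi_E)\ge\tfrac a2P(E;U_r).
$$

*In particular, if such a set is tight, then $\Sigma(E)\cap U_r=\emptyset$.*

*Proof.* Replacing $(E,g)$ by $(\Omega\setminus E,-g)$ preserves both the value $G(\chi_E)$ and the nonnegativity of $G$. We may therefore assume that $m(\rho)=|E\cap U_\rho|$ satisfies $m(2r)\le\delta r^2$. We may also assume $m(r)>0$, since otherwise $P(E;U_r)=0$.

Because $\sqrt{m(2r)}-\sqrt{m(r)}<\eta r/2$, the inequality $m'\le\eta\sqrt m$ holds on a subset of $(r,2r)$ of positive measure. For almost every $\rho$,

$$
2\sqrt{\pi m(\rho)}\le P(E;U_\rho)+m'(\rho),\qquad J(\chi_{E\setminus U_\rho})\le J(\chi_E)-aP(E;U_\rho)+b\,m'(\rho),
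$$

where the first estimate is the isoperimetric inequality for $E\cap U_\rho$. Choose $\rho\in(r,2r)$ for which all three inequalities hold. Then $\sqrt{m(\rho)}\le P(E;U_\rho)$, and

$$
0\le G(\chi_{E\setminus U_\rho})\le G(\chi_E)-aP(E;U_\rho)+\big(b\eta+\tfrac a4\big)\sqrt{m(\rho)}\le G(\chi_E)-\tfrac a2P(E;U_\rho).\qquad∎
$$

Consequently, a point at which a tight set $E$ has density $0$ or $1$ does not belong to $\Sigma(E)$. Hence $|\Sigma(E)|=0$, and both $E$ and $\Omega\setminus E$ agree with open sets up to null sets.

**Proposition 2.4.**

(a) *The open set $\Omega_0$ is not empty.*

(b) *There is $\vec p^{\,\circ}\in\mathcal P$ with the following property: for each compact $Q\subset\Omega_0$ there is $\varepsilon>0$ such that $\vec p^{\,\circ}\in(1-\varepsilon)W$ a.e. on $Q$.*

(c) *If $\vec p\in\mathcal P$ and $x\in\Gamma$ is a Lebesgue point of $\vec p$, then $\vec p(x)\in\partial W$.*

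*Proof.* (a) The set $\Omega$ is tight. By Lemma 2.2(a), (c) there is a tight set $E_0$ of least positive measure. Up to a null set it contains a disc $U$. If $E$ is tight, then so is $E\cap E_0$, which therefore has measure $0$ or $|E_0|$. Thus $\chi_E$ is constant on $U$, and $U\cap\Gamma=\emptyset$.

(b) Let $U_{2r}\subset\Omega_0$ be as in Lemma 2.3. We claim that for some $\varepsilon\in(0,1)$

$$
G(v)\ge\varepsilon\int_{U_r}\varphi(\mathrm Dv)\quad\text{for all }v\in\mathrm{BV}(\Omega).\tag{2.3}
$$

By (2.2) it suffices to consider characteristic functions. If the claim fails, there are sets $E_n$, $n\ge2$, with

$$
G(\chi_{E_n})<\frac1n\int_{U_r}\varphi(\mathrm D\chi_{E_n}).
$$

Then $J(\chi_{E_n})\le2\|g\|\,|\Omega|^{1/2}$, and a subsequence converges to a tight set $E$. Since $\chi_E$ is constant on $U_{2r}$, Lemma 2.3 applies to $E_n$ for large $n$. It gives $G(\chi_{E_n})\ge\frac a{2b}\int_{U_r}\varphi(\mathrm D\chi_{E_n})$, a contradiction.

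By (2.3) and Lemma 2.1 with $\omega=1-\varepsilon\chi_{U_r}$, some solution lies in $(1-\varepsilon)W$ a.e. on $U_r$. Cover $\Omega_0$ by countably many such discs, denote the corresponding solutions by $\vec p_j$, and put $\vec p^{\,\circ}=\sum_{j\ge1}2^{-j}\vec p_j$.

(c) Let $x$ be a Lebesgue point with $\xi=\vec p(x)\in\operatorname{int}W$. Then $\varphi(\nu)-\xi\cdot\nu\ge\kappa|\nu|$ for some $\kappa>0$ and all $\nu$. Take a Lipschitz function $0\le\zeta\le1$ with $\zeta=1$ on $U_{2r}(x)$, $\zeta=0$ off $U_{3r}(x)$, and $|\nabla\zeta|\le1/r$. For every tight $E$, Lemma 2.2(d) yields

$$
\begin{aligned}
\kappa P(E;U_{2r})&\le\int_\Omega\zeta\,\big(\varphi(\mathrm D\chi_E)-\xi\cdot\mathrm D\chi_E\big)=-\int_E\big(\zeta g+(\vec p-\xi)\cdot\nabla\zeta\big)\,dy\\
&\le\int_{U_{3r}}|g|\,dy+\frac1r\int_{U_{3r}}|\vec p-\xi|\,dy=o(r).
\end{aligned}
$$

By the relative isoperimetric inequality and Lemma 2.3, there is $r>0$, independent of $E$, with $\Sigma(E)\cap U_r(x)=\emptyset$. Hence $x\notin\Gamma$. ∎

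Thus every solution is active a.e. on $\Gamma$, and $\vec p^{\,\circ}$ is active a.e. only there.

## 3. Uniqueness on the minimal active set.

For an open set $A\subset\Omega$, let $Z(A)$ be the closure in $L^2(\Omega)^2$ of the smooth solenoidal fields with compact support in $A$. We denote the components of $\Omega_0$ by $\Omega_j$, $j\ge1$.

**Theorem 3.1.**

(a) *Any two solutions of (1.1) coincide a.e. on $\Gamma$. In particular, they coincide a.e. on $\operatorname{supp}\vec\lambda^*$, and a.e. outside those level sets $\{u^*=s\}$ that have positive measure.*

(b) *One has $\mathcal P=\{\vec p\in\vec p^{\,\circ}+Z(\Omega_0):\vec p\in W\text{ a.e.}\}$. The closed affine hull of $\mathcal P$ is $\vec p^{\,\circ}+Z(\Omega_0)$, which has infinite dimension.*

(c) *For any choice of $\vec p_j\in\mathcal P$, the field that equals $\vec p_j$ on $\Omega_j$ and $\vec p^{\,\circ}$ on $\Gamma$ belongs to $\mathcal P$.*

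(d) *For a measurable set $A\subset\Omega$ the following are equivalent: all solutions coincide a.e. on $A$; all solutions are active a.e. on $A$; $|A\setminus\Gamma|=0$.*

To prepare the proof, fix $\vec p,\vec q\in\mathcal P$. Extended by zero, $\vec q-\vec p$ is bounded and solenoidal in $\mathbb R^2$. Hence

$$
\vec q-\vec p=2\nabla^\perp\psi\tag{3.1}
$$

with a Lipschitz function $\psi$ on $\mathbb R^2$. The exterior of $\Omega$ is connected, so we can normalize $\psi=0$ outside $\Omega$.

The midpoint $\vec m=\frac12(\vec p+\vec q\,)$ satisfies $\vec m\pm\nabla^\perp\psi\in W$ a.e. Therefore $\varphi(\xi)-\vec m\cdot\xi\ge|\nabla^\perp\psi\cdot\xi|$ for all $\xi$, a.e. in $\Omega$. Since $\operatorname{div}\vec m=g$, we obtain

$$
\int_\Omega|\nabla^\perp\psi\cdot\nabla v|\,dx\le G(v)\quad\text{for all }v\in H^1(\Omega).\tag{3.2}
$$

The essential step is the following Sard-type property.

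**Proposition 3.2.** *The set $\psi(\Gamma)\subset\mathbb R$ has Lebesgue measure zero.*

Its proof rests on two lemmas. The first one splits tight sets according to the values of $\psi$.

**Lemma 3.3.** *Let $I$ be a bounded open interval that meets $\psi(\Gamma)$, with $0\notin\bar I$. Then there is a proper tight set $F$ with $\Sigma(F)\subset\psi^{-1}(\bar I)$.*

*Proof.* The open set $\psi^{-1}(I)$ meets $\Gamma$, so it meets $\Sigma(E)$ for some tight $E$. Choose $\theta\in C^1(\mathbb R;[0,1])$ that is positive on $I$ and zero elsewhere. The measure $\vec\mu=\theta(\psi)\,\mathrm D\chi_E$ is nonzero and has compact support in $\Omega$.

Let $v_n$ be smooth approximations of $\chi_E$ as in section 1, so that $G(v_n)\to0$. For $\zeta\in C_c^\infty(\mathbb R^2)$, the function $\zeta\theta(\psi)$ is Lipschitz with compact support in $\Omega$. Hence $\int_\Omega\nabla^\perp(\zeta\theta(\psi))\cdot\nabla v_n\,dx=0$, and (3.2) gives

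$$
\int\nabla^\perp\zeta\cdot d\vec\mu=\lim_{n\to\infty}\int_\Omega\theta(\psi)\nabla^\perp\zeta\cdot\nabla v_n\,dx=-\lim_{n\to\infty}\int_\Omega\zeta\,\theta'(\psi)\nabla^\perp\psi\cdot\nabla v_n\,dx=0.
$$

Thus $\vec\mu$ is curl-free in $\mathbb R^2$, and $\vec\mu=\mathrm Dv$ for a nonconstant $v\in\mathrm{BV}(\Omega)$.

Since $\mathrm D(\chi_E-v)=(1-\theta(\psi))\,\mathrm D\chi_E$, we have $J(v)+J(\chi_E-v)=J(\chi_E)$. It follows that $G(v)+G(\chi_E-v)=0$, so $v$ is tight. Moreover, $v$ is locally constant off $\psi^{-1}(\bar I)$. Any proper superlevel set of $v$ can serve as $F$. ∎

The second lemma expresses that closed level lines must turn. Its proof begins by comparing a tight function with its translates, a device familiar from the regularity theory for (1.2); see, e.g., [13].

**Lemma 3.4.** *Let $w$ be Lipschitz on $\mathbb R^2$, with $\nabla w$ supported in a compact subset of $\Omega$. Suppose that $w|_\Omega$ is tight and that, at almost every point,*

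$$
|\nabla w\cdot\xi|\le|\nabla\psi\cdot\xi|\quad\text{for all }\xi\in\mathbb R^2.\tag{3.3}
$$

*Then $w$ is constant.*

*Proof.* Put $w_t(x)=w(x_1,x_2+t)$. By dominated convergence, $(w_t-w)/t\to\partial_2w$ in $L^2(\Omega)$ as $t\to0$. For small $|t|$ we have $J(w_t)=J(w)$, and therefore

$$
0\le G(w_t)=(g,w_t-w)=t\,(g,\partial_2w)+o(|t|).
$$

Since $t$ may have either sign, $(g,\partial_2w)=0$. Now (3.3) and (3.2) imply

$$
\int_\Omega|\nabla^\perp w\cdot\nabla w_t|\,dx\le\int_\Omega|\nabla^\perp\psi\cdot\nabla w_t|\,dx\le G(w_t)=o(|t|).\tag{3.4}
$$

The field $\nabla^\perp w$ is solenoidal and has compact support. Testing it with the gradient of $x_1(w_t-w)$, and using $\nabla^\perp w\cdot\nabla w=0$, we find

$$
\int_\Omega(w_t-w)\,\partial_2w\,dx=\int_\Omega x_1\,\nabla^\perp w\cdot\nabla w_t\,dx.
$$

Divide by $t$ and let $t\to0$. By (3.4) we obtain $\|\partial_2w\|^2=0$. Thus $w$ depends on $x_1$ alone, and since $\nabla w$ has compact support, $w$ is constant. ∎

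*Proof of Proposition 3.2.* The set $\psi(\Gamma)\cup\{0\}=\psi(\Gamma\cup\partial\Omega)$ is compact. Suppose that it has positive measure. Then $T=\psi(\Gamma)\setminus(-2\sigma,2\sigma)$ has positive measure for some $\sigma>0$. The set $Q=\{|\psi|\ge\sigma\}$ is a compact subset of $\Omega$. We shall construct a nonconstant function that satisfies the hypotheses of Lemma 3.4.

For $n>1/\sigma$, let $\mathcal J_n$ be the set of integers $j$ for which $I_{n,j}=(\frac jn,\frac{j+1}n)$ meets $T$. Then

$$
n|T|\le\#\mathcal J_n\le2n\max|\psi|+2.
$$

For $j\in\mathcal J_n$, Lemma 3.3 provides a proper tight set $F_{n,j}$ with $\Sigma(F_{n,j})\subset\psi^{-1}(\bar I_{n,j})\subset Q$. Define

$$
w^n=\frac1n\sum_{j\in\mathcal J_n}\chi_{F_{n,j}}.
$$

These functions are tight and uniformly bounded. Hence $J(w^n)=-(g,w^n)$ is bounded, and a subsequence converges a.e. and in $L^2(\Omega)$ to a tight function $w$. By Lemma 2.2(c),

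$$
-(g,w^n)=\frac1n\sum_{j\in\mathcal J_n}J(\chi_{F_{n,j}})\ge\delta_0|T|.
$$

Thus $(g,w)\neq0$, and $w$ is not constant. It is, however, locally constant in $\Omega\setminus Q$.

Let $A\subset\Omega$ be open and connected. The function $\chi_{F_{n,j}}$ is constant a.e. on $A$ unless $\bar I_{n,j}$ meets $\psi(A)$. This happens for at most $n\operatorname{osc}_A\psi+2$ indices. In the limit we obtain

$$
\operatorname{ess\,osc}_Aw\le\operatorname{osc}_A\psi.
$$

Taking discs for $A$ shows that $w$ has a locally Lipschitz representative with bounded gradient. Taking thin neighborhoods of a segment $[x,y]\subset\Omega$ then gives

$$
|w(x)-w(y)|\le\operatorname{osc}_{[x,y]}\psi.
$$

At every point where both functions are differentiable, this implies (3.3).

Finally, $\nabla w$ vanishes off $Q$, so its extension by zero is bounded and curl-free in $\mathbb R^2$. Since $\Omega$ is connected, $w$ extends to a Lipschitz function on $\mathbb R^2$ with this gradient. This contradicts Lemma 3.4. ∎

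*Proof of Theorem 3.1.* (a) By Proposition 3.2, $N=\psi(\Gamma)\cup\{0\}$ is a compact null set. Hence $\nabla\psi=0$ a.e. on $\psi^{-1}(N)\supset\Gamma$, and (3.1) gives the first assertion. The others follow because $\operatorname{supp}\vec\lambda^*\subset\Gamma$ and $u^*$ is constant on each $\Omega_j$.

(b) Let $\theta_n$ be a primitive of the characteristic function of $\{s:\operatorname{dist}(s,N)>1/n\}$. The solenoidal field

$$
\nabla^\perp(\theta_n\circ\psi)=\chi_{\{\operatorname{dist}(\psi,N)>1/n\}}\nabla^\perp\psi
$$

has compact support in $\Omega_0$. By mollification it belongs to $Z(\Omega_0)$. As $n\to\infty$ it converges in $L^2$ to $\chi_{\{\psi\notin N\}}\nabla^\perp\psi=\nabla^\perp\psi$. Hence $\vec q-\vec p\in Z(\Omega_0)$.

Conversely, the elements of $Z(\Omega_0)$ are solenoidal and lie in $H_0(\operatorname{div})$. This proves the formula for $\mathcal P$. If $\vec z$ is smooth, solenoidal, and compactly supported in $\Omega_0$, then Proposition 2.4(b) shows that

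$$
\vec p^{\,\circ}+t\vec z\in\mathcal P\quad\text{for small }|t|.\tag{3.5}
$$

This identifies the closed affine hull. Its dimension is infinite by Proposition 2.4(a).

(c) Multiplication by $\chi_{\Omega_j}$ maps $Z(\Omega_0)$ into itself, because it preserves the smooth fields that define this space. The series $\sum_j\chi_{\Omega_j}(\vec p_j-\vec p^{\,\circ})$ converges in $L^2$, so its sum lies in $Z(\Omega_0)$. Now apply (b).

(d) If $|A\setminus\Gamma|=0$, the first two statements follow from (a) and Proposition 2.4(c). Otherwise there is a disc $U$ with $\bar U\subset\Omega_0$ and $|A\cap U|>0$. On $U$ the solution $\vec p^{\,\circ}$ is inactive. Moreover, in (3.5) we can choose $\vec z$ equal to any prescribed constant vector on $U$. So both statements fail. ∎

Theorem 3.1 has a consequence for the regularized problems on which the semismooth Newton method of [10] in function space is based. Their convergence is proved in [10, Theorem 3.1] for $\gamma>0$. For $\gamma=0$ they read

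$$
\min\ \frac1{2c}\|\nabla\vec p\,\|^2+\frac12\|\operatorname{div}\vec p+K^*f\|_B^2+\frac c2\|\operatorname{dist}(\vec p,W)\|^2\quad\text{over }\vec p\in H_0^1(\Omega)^2.\tag{3.6}
$$

**Corollary 3.5.** *Let $\vec p_c$ solve (3.6). As $c\to\infty$, the whole family satisfies $\operatorname{div}\vec p_c\to g$ in $L^2(\Omega)$ and $\vec p_c\rightharpoonup\vec p^{\,\circ}$ weakly in $L^2(\Gamma)^2$.*

*Proof.* Comparison with $\vec p=0$ shows that $\operatorname{dist}(\vec p_c,W)\to0$ in $L^2(\Omega)$ and that $\{\vec p_c\}_{c\ge1}$ is bounded in $H_0(\operatorname{div})$.

The divergences of the feasible fields in $C_c^\infty(\Omega)^2$ form a convex set with support function $J$. Since $(g,v)\le J(v)$ for all $v\in L^2(\Omega)$, its closure contains $g$. Comparison with these fields gives

$$
\limsup_{c\to\infty}\|\operatorname{div}\vec p_c+K^*f\|_B\le\|g+K^*f\|_B.
$$

Thus every weak accumulation point belongs to $\mathcal P$, and the divergences converge strongly. By Theorem 3.1(a), all accumulation points have the same restriction to $\Gamma$. ∎

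## 4. Dependence on the data.

The definition of $\Gamma=\Gamma(f)$ involves all tight sets, and not only the level sets of $u^*$. We show next that for most data $\Gamma$ can nevertheless be read off from the multiplier. A *Lipschitz hypersurface* in $L^2(\Omega)$ is a set of the form $\{y+\ell(y)e:y\in e^\perp\}$, where $e\ne0$ and $\ell:e^\perp\to\mathbb R$ is Lipschitz.

Let $f,f'$ be two data, and mark by a prime the quantities that belong to $f'$. Put $d=u^{*\prime}-u^*$ and $k=K^*(f'-f)$, so that $g'-g=Bd-k$. From (2.1) we get

$$
0\le G(u^{*\prime})+G'(u^*)=-(g'-g,d).
$$

With the coercivity constant $\kappa_B>0$ of $B$, it follows that

$$
\kappa_B\|d\|^2\le(Bd,d)\le(k,d).\tag{4.1}
$$

In particular, $u^*$ and $g$ depend continuously on $f$.

**Theorem 4.1.** *Let $K$ be injective. Then the set of $f\in L^2(\Omega)$ with $\Gamma(f)\ne\operatorname{supp}\vec\lambda^*$ is contained in a countable union of Lipschitz hypersurfaces. This union is meager, and it is null for every Gaussian measure on $L^2(\Omega)$ with full support.*

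For all other data, strict complementarity holds in the following sense. The solution $\vec p^{\,\circ}$ is active a.e. on the support of the multiplier, and it stays away from $\partial W$ on compact subsets of the complement. That support is then also the set on which the solution is unique.

*Proof of Theorem 4.1.* Suppose that $\Gamma(f)\ne\Sigma(u^*)$. Then there are a tight set $E$ and a disc on which $u^*$ is constant and $\chi_E$ is not. By the observation following Lemma 2.3, this disc contains disjoint discs $A_1,A_2$, with rational centers and radii, such that $\chi_E=1$ a.e. on $A_1$ and $\chi_E=0$ a.e. on $A_2$. For

$$
h=\frac{\chi_{A_1}}{|A_1|}-\frac{\chi_{A_2}}{|A_2|}
$$

we have $(h,u^*)=0$ and $(h,\chi_E)=1$. There are only countably many such $h$. It therefore suffices to consider, for fixed $h$, the set

$$
\mathcal N=\{f:\ (h,u^*)=0\text{ and }(h,\chi_E)=1\text{ for some tight }E\}.
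$$

Let $f,f'\in\mathcal N$ and $t\in\mathbb R$. Since $(h,d)=0$, (4.1) yields $\|d\|\le\|k-th\|/\kappa_B$. Let $E$ be the tight set associated with $f$. Then

$$
0\le G'(\chi_E)=(g'-g,\chi_E)=(Bd-(k-th),\chi_E)-t.
$$

Hence $t\le M\|k-th\|$, where $M=|\Omega|^{1/2}(1+\|B\|/\kappa_B)$. Exchanging $f$ with $f'$ and $t$ with $-t$ gives $|t|\le M\|k-th\|$.

The range of $K^*$ is dense, so there is $e\ne0$ with $\|K^*e-h\|\le1/(2M)$. It follows that

$$
|t|\le2M\|K\|\,\|f'-f-te\|\quad\text{for all }t\in\mathbb R.
$$

Choose $t$ such that $f'-f-te\perp e$. This shows that $\mathcal N$ is the graph of a Lipschitz function on a subset of $e^\perp$. Such a function extends to all of $e^\perp$.

A Lipschitz hypersurface is closed, and it meets every line with direction sufficiently close to $e$ at most once. In particular, it is nowhere dense. A Gaussian measure with full support has a dense Cameron–Martin space, and its conditional measures on lines in a Cameron–Martin direction have no atoms [3]. Choosing such a direction close to $e$ shows that the hypersurface is null. ∎

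The area of $\Gamma$ depends strongly on the regime.

**Proposition 4.2.**

(a) *If $K^*K$ is boundedly invertible, then $\{f:|\Gamma(f)|=0\}$ is a dense $G_\delta$ subset of $L^2(\Omega)$.*

(b) *Let $\Omega$ be a rectangle with sides parallel to the axes, and let $W=[-\beta,\beta]^2$, $K=I$, $\alpha=0$, and $f\in H^1(\Omega)$. Then $|\{\nabla f\ne0\}\setminus\Gamma|\to0$ as $\beta\to0$.*

*Proof.* (a) Let $f_n\to f$ and $x\notin\Gamma(f)$. Choose $r$ with $\bar U_{2r}(x)\subset\Omega\setminus\Gamma(f)$ and $\|g\|_{L^2(U_{2r})}<a/4$. Suppose that $\Gamma(f_n)$ meets $U_r$ for infinitely many $n$. By Lemma 2.3, for large such $n$ there are sets $E_n$, tight for $f_n$, with

$$
\min(|E_n\cap U_{2r}|,|U_{2r}\setminus E_n|)>\delta r^2.
$$

A subsequence converges to a set that is tight for $f$ and whose characteristic function is not constant on $U_{2r}$. This is impossible. Hence $\limsup\chi_{\Gamma(f_n)}\le\chi_{\Gamma(f)}$ pointwise. By Fatou's lemma, $f\mapsto|\Gamma(f)|$ is upper semicontinuous, and its zero set is a $G_\delta$ set.

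To prove density, fix $f$ and $\vec p\in\mathcal P$, and put

$$
u_n=-n+\frac1n\sum_{|j|\le n^2}\chi_{\{u^*>j/n\}},\qquad\zeta_n=1-\frac1n\min\big(1,\operatorname{dist}(\cdot,\Sigma(u_n))\big).
$$

The functions $u_n$ are tight, they converge to $u^*$ in $L^2(\Omega)$, and $|\Sigma(u_n)|=0$. The fields $\zeta_n\vec p$ are feasible, and $g_n=\operatorname{div}(\zeta_n\vec p\,)\to g$ in $L^2(\Omega)$. Since $\zeta_n=1$ on $\Sigma(u_n)$, Lemma 2.2(d) gives $J(u_n)+(g_n,u_n)=0$. Define

$$
f_n=f+K(K^*K)^{-1}\big(B(u_n-u^*)-(g_n-g)\big).
$$

Then $f_n\to f$ and $g_n=Bu_n-K^*f_n$. By (1.3) and (2.1), $u_n$ and $\zeta_n\vec p$ solve (1.2) and (1.1) for the datum $f_n$. This solution of (1.1) is inactive a.e. Proposition 2.4(c) therefore gives $|\Gamma(f_n)|=0$.

(b) Extend $f$ by even reflections to a periodic function. The solution of the periodic version of (1.2) is unique, hence even, and its restriction to $\Omega$ is $u^*$. The periodic solution map commutes with translations and is nonexpansive in $L^2$, as in (4.1). Taking difference quotients gives the well-known bound $\|\nabla u^*\|\le\|\nabla f\|$.

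Also $\frac12\|u^*-f\|^2\le J(f)=O(\beta)$. Together these estimates imply $u^*\to f$ strongly in $H^1(\Omega)$. Since $\nabla u^*=0$ on $\Omega_0$, we conclude that

$$
\int_{\Omega_0}|\nabla f|^2\,dx\le\|\nabla(u^*-f)\|^2\to0,
$$

and the assertion follows. ∎

## 5. Examples.

In this section $K=I$, $\alpha=0$, and $W$ is the box with $\beta=1$. We use the profiles

$$
\tau(s)=\min(s,1,3-s),\qquad\phi(s)=\min(\max(s,1),2).
$$

*Example 1.* Let $\Omega=(-3,3)^2$, $\rho(x)=\max(|x_1|,|x_2|)$, and

$$
\vec p(x)=\tau(\rho)\,\frac x\rho,\qquad u=\phi(\rho),\qquad f=u-\operatorname{div}\vec p.
$$

The field $\vec p$ is Lipschitz and feasible, and $\vec p\cdot\nabla u=|\partial_1u|+|\partial_2u|$ a.e. Hence $u^*=u$ and $\vec p\in\mathcal P$. By Proposition 2.4(c), $\Gamma$ is the ring $R=\{1\le\rho\le2\}$.

At almost every point of $R$ exactly one component of $\vec p$ is inactive. A circulation $\nabla^\perp(\theta\circ\rho)$ with $\theta\in C_c^1(1,2)$ changes only that component and preserves the divergence. Nevertheless, by Theorem 3.1, no solution differs from $\vec p$ on $R$.

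Now consider the field $\tau(\rho)\nabla\rho$ instead. It has the same inner product with $\nabla u$, but its divergence is a measure with a singular part on the diagonals. Every circulation as above with $|\theta'|\le1$ can be added to it without violating the bounds. Uniqueness on $\Gamma$ is therefore a joint effect of the bounds and of the space $H_0(\operatorname{div})$.

*Example 2.* With $\vec p$ as in Example 1, take $f=-\operatorname{div}\vec p$. Then $u^*=0$ and $\vec\lambda^*=0$. The function $g$ is unchanged, and so $\Gamma=R$. The exceptional set in Theorem 4.1 is thus not empty.

*Example 3.* Let $\Omega=(0,3)^3$, $u=\phi(x_3)$, $\vec p=(0,0,\tau(x_3))$, and $f=u-\operatorname{div}\vec p$. As before, $u$ and $\vec p$ solve the three-dimensional versions of (1.2) and (1.1). For every $\zeta\in C_c^\infty(\Omega)$ with $|\nabla\zeta|\le1$, the field $\vec p+(-\partial_2\zeta,\partial_1\zeta,0)$ is another solution. Uniqueness fails throughout the slab in which $\nabla u\ne0$. Theorem 3.1(a) is therefore specific to the plane.

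## 6. Conclusions.

In the plane, the bounds in the predual never produce a unique solution, but they do determine it almost everywhere outside the flat zones of the reconstruction. This gives a precise form to the uniqueness conjectured in [10]. The remaining freedom consists of independent solenoidal fields on the components of $\Omega\setminus\Gamma$. For injective $K$ and almost all data, these are the components of the complement of the support of the multiplier. Corollary 3.5 shows that the regularized solutions converge weakly on $\Gamma$ without a penalty on the solenoidal part. Whether they also converge on $\Omega\setminus\Gamma$ is not settled here.
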